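# Density Derivatives without Spurious Bumps under an Uncertain Size Bias: Minimax Rates over Hölder Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density derivatives are estimated in order to find bumps, but with size-biased data a bump may come from an error in the bias function. We observe $n$ size-biased values whose log-bias is known up to an error with $\beta$-Hölder norm at most $\delta\le1$, together with $m\le n$ direct values ($m=0$ is allowed). An estimator is *honest* if, with prescribed probability, it shows no more sign changes of the $k$th derivative than the truth. This must hold for every admissible bias and every $C^k$ density supported in $[0,1]$ below a given bound. We find the minimax $L^p$ risk of honest estimators of $f^{(d)}$, $d\le k$, over large enough Hölder balls of order $s>d$, $s\ge\beta$. The result covers $1\le p\le2$, and all finite $p\ge 1$ when $m=0$. The order is exact except at explicit critical parameters, where a factor $\ln n$ remains. For $\delta=1$ the biased sample cannot improve the ordinary minimax rate. Yet if $\beta>k+2$, a large biased sample improves the honest rate by a power of $m$ whenever the direct sample alone pays a polynomial price for honesty.

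## 1. Introduction

Since the work of Donoho et al. [1], wavelets have been a standard tool for finding optimal rates in density estimation. In many surveys, however, the chance that a unit is recorded depends on its size. The data $Y_1,\dots,Y_n$ are then i.i.d. with density
$$f_Y=gf/\mu,\qquad \mu=\int gf,\tag{1}$$
where $f$ is the density of interest and $g$ is the bias function.

For known $g$ this model is well understood. In 1982, Vardi [2] combined a length-biased sample with a direct one. In 2004, Efromovich [3] obtained sharp $L^2$ results, and in 2010 Chesneau [4] studied wavelet estimators in $L^p$. In 2014, Wang, Geng, and Jin [5] found the rates for $f^{(d)}$ over Besov balls, up to logarithms. Their motive was bump detection, and they remarked that $g$ generally has to be learned from further experiments. Unknown bias functions have been considered for other purposes in [6–8].

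These two concerns interact, because an error in $g$ can create or erase a bump. We ask how accurately $f^{(d)}$ can be estimated if the estimate may not invent bumps and $g$ is uncertain. Assume
$$g=g_0e^{\eta},\qquad \|\eta\|_{(\beta)}\le\delta .\tag{2}$$
Here $g_0$ is known and measurable, $0<g_1\le g_0\le g_2$, and $\|\cdot\|_{(\beta)}$ is the Hölder norm (the supremum norm if $\beta=0$). The further experiment is an independent sample $X_1,\dots,X_m$ from $f$. Bumps are counted by the sign changes of $f^{(k)}$, so $k=1$ concerns modes and $k=2$ concerns inflection points.

Throughout, $s$ is the Hölder order of $f$, $\alpha\in(0,1)$ is the error level, and
$$k\ge1,\quad 0\le d\le k,\quad s>d,\quad 0\le\beta\le s,\quad 0\le\delta\le1,\quad 0\le m\le n,\quad n\ge2 .$$
The upper bounds also require
$$1\le p\le2,\qquad\text{or}\qquad m=0\ \text{ and }\ 1\le p<\infty .\tag{3}$$
Put $\lambda=(s-k-2)_+$, read $0^{-1/2}$ as $\infty$, and define
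$$A=\sup_{0<h\le1}h^{-d}\min\{h^s,\ \delta h^\beta,\ (mh)^{-1/2}\},\tag{4}$$
$$B=\sup_{0<h\le1}\ \max_{1\le N\le1/h}h^{-d}(Nh)^{1/p}\min\{h^s(Nh)^{-\lambda},\ \delta h^\beta,\ (mh)^{-1/2}N^{-1/4}\}.\tag{5}$$
We prove that the ordinary and the honest minimax risks have the respective orders
$$\varepsilon=n^{-\frac{s-d}{2s+1}}+A,\qquad \varepsilon^*=\varepsilon+n^{-\gamma_0}+B,\qquad\text{where }\ \gamma_0=\frac{k+2-d+1/p}{2k+5}.\tag{6}$$
At the critical parameters listed before Lemma 4, the upper bounds carry an extra factor $\ln n$.

The main contribution is the term $B$. It comes from densities whose $k$th derivative dips just below zero at $N$ places of width $h$. The three entries in (5) measure how large a dip smoothness allows, how much can be blamed on the bias, and how much the direct sample can overlook when all $N$ places are examined together.

For example, take $k=d=1$, $p=2$, $s=7$, $\delta=1$, and $n\ge m^2$. The ordinary rate is $m^{-2/5}$ with or without the biased sample. Without it, the honest rate is only $m^{-5/14}$. With it, the honest rate for $3\le\beta\le7$ is
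$$m^{-\min\{2/5,\ (7\beta-1)/(15\beta+11)\}}.$$
Data that do not improve the rate of estimation can thus still certify bumps.

The closest earlier work on bumps assumes a known sampling mechanism. Donoho [9] showed that the number of modes admits lower confidence bounds but no upper ones. Davies and Kovac [10] and Davies, Kovac, and Meise [11] choose the simplest function in a confidence region; the rates for shape regularization in [11] use smoothness at most two. Multiscale confidence statements are given in [12, 13], and Riedel [14] treats a fixed function with few convexity changes. The scale $n^{-1/7}$, which underlies $\gamma_0$ for $k=1$, appears in Hall and Ooi [15]. The ordinary rate $\varepsilon$ is of a kind familiar from transfer learning [16] and serves here as a benchmark. We know of no earlier minimax result for honest estimation under (2).

Several ideas in the proofs are borrowed. Covering a surrogate instead of the truth is due to Genovese and Wasserman [17]. Estimating the distance to a pilot on a second sample follows Robins and van der Vaart [18]. The random-sign mixture is Ingster's [19], and counting critical points through polynomial approximation follows Yomdin [20].

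Section 2 contains the preliminaries. Section 3 treats a linear estimator, and Section 4 proves the lower bounds. Section 5 constructs the honest nonlinear estimator and evaluates the rates in two cases.

## 2. Wavelets and Sign Changes

For $\gamma>0$ and $r=\lceil\gamma\rceil-1$, let
$$\|y\|_{(\gamma)}=\max_{l\le r}\|y^{(l)}\|_\infty+\sup_{x\ne x'}\frac{|y^{(r)}(x)-y^{(r)}(x')|}{|x-x'|^{\gamma-r}},$$
and let $\|y\|_{(0)}=\|y\|_\infty$. All functions are defined on $\mathbb R$. Among the densities supported in $[0,1]$, set
$$\mathcal F=\{f:\|f\|_{(s)}\le L\},\qquad \mathcal D=\{f\in C^k(\mathbb R):f\le L\}.$$
No bound is placed on derivatives in $\mathcal D$. We assume $L\ge L_0(s,k)$, a constant fixed in Section 4. Write
$$\nu=k-d,\qquad K=\lceil s\rceil+2k+2,\qquad q=\max(p,2),\qquad h_j=2^{-j}.$$

*Note.* The constants in $\lesssim$ and $\sim$ may depend on $k,d,s,\beta,p,L,\alpha,g_1,g_2$, but not on $n,m,\delta,f,\eta$.

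**Definition 1.** A function $U$ *displays* the signs $(e_1,\dots,e_r)$ on an interval $W$ if there are subsets $E_1<\dots<E_r$ of $W$, of positive measure, with $e_lU>0$ on $E_l$. Let $S(U;W)$ be the supremum of the number of alternations in a displayed sequence (zero if $U=0$), and let $S(U)=S(U;\mathbb R)$.

A possibly randomized estimator $\hat w$ of $f^{(d)}$, with values in $W^{\nu,1}_{\rm loc}$, is *honest* if
$$P_{f,\eta}\{S(\hat w^{(\nu)})\le S(f^{(k)})\}\ge1-\alpha\qquad\text{for all } f\in\mathcal D,\ \|\eta\|_{(\beta)}\le\delta .$$
Let $\mathcal R$ be the infimum over all estimators of
$$\sup_{f\in\mathcal F,\ \|\eta\|_{(\beta)}\le\delta}E\|\hat w-f^{(d)}\|_p,$$
and let $\mathcal R^*$ be the infimum over honest ones.

Write $V\preceq U$ on $W$ if $U$ displays on $W$ every sequence that $V$ displays there.

**Lemma 2.** *(i) If $S(V;W)<S(U;W)$, then $V\preceq U$ on $W$.*

*(ii) If $V\preceq U$ on each interval of a finite partition of $\mathbb R$, then $S(V)\le S(U)$.*

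*Proof.* (i) The function $U$ displays both alternating sequences with $S(V;W)$ alternations. Signs can be repeated by splitting sets and omitted by dropping sets.

(ii) Shrink each set $E_l$ so that it lies in one interval of the partition, and treat the intervals separately. ∎

**Lemma 3** (see [21]). *There is a compactly supported biorthogonal wavelet system whose analysing scaling function is $1_{[0,1)}$, whose analysing wavelet $\psi$ is a step function with $2K$ vanishing moments, and whose synthesis functions $\tilde\varphi,\tilde\psi$ belong to $C^K$.*

Put $\psi_{0z}=1_{[z,z+1)}$ and $\tilde\psi_{0z}=\tilde\varphi(\cdot-z)$. For $j\ge1$, put $\psi_{jz}=2^{j-1}\psi(2^{j-1}\cdot-z)$ and $\tilde\psi_{jz}=\tilde\psi(2^{j-1}\cdot-z)$. Fix points $x_{jz}\in\operatorname{supp}\psi_{jz}$ and define
$$y^{[r]}_{jz}=\int y(x)\Big(\frac{x-x_{jz}}{h_j}\Big)^r\psi_{jz}(x)\,dx,\qquad y_{jz}=y_{jz}^{[0]},\qquad P_Jy=\sum_{j\le J}\sum_zy_{jz}\tilde\psi_{jz}.$$
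By biorthogonality, $P_Jy$ and $y$ have equal integrals over every dyadic interval of length $2^{-J}$. Also, $P_Jy\to y$ uniformly if $y$ is continuous with compact support. The vanishing moments give
$$|y^{[r]}_{jz}|\lesssim\|y\|_{(\gamma)}h_j^\gamma,\qquad 0\le r,\gamma\le K.\tag{7}$$

The upper bounds are expressed through
$$\sigma(h,N)=(nh)^{-1/2}+\min\{\delta h^\beta,(mh)^{-1/2}N^{-1/4}\},\qquad a(h)=h^{-d}\min\{h^s,\sigma(h,1)\},$$
$$b(h)=\max_{1\le N\le1/h}h^{-d}(Nh)^{1/p}\min\{h^s(Nh)^{-\lambda},\sigma(h,N)\},\qquad \Sigma=\sum_{j\ge0}\big(a(h_j)+b(h_j)\big).$$
Call the parameters *critical* if $\beta=d$, or if $p\lambda>1$ and
$$\frac{s-d}{p\lambda-1}\in\Big\{d+\frac12,\ \ d-\beta,\ \ \frac{4d+1}{4-p}\Big\}.$$
The last value is included only for $p\le2$.

**Lemma 4.** *Assume (3). If $\beta\ne d$, then $\sum_ja(h_j)\lesssim\varepsilon$. If the parameters are not critical, then $\Sigma\lesssim\varepsilon^*$. Both bounds always hold with an extra factor $\ln n$.*

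*Proof.* Separating the two summands of $\sigma$ gives $a\le a_1+a_2$ and $b\le b_1+b_2$, where
$$\sup a_1=n^{-(s-d)/(2s+1)},\qquad \sup a_2=A,\qquad \sup b_2=B.$$
A minimum of finitely many monomials in $h$ with nonzero exponents decays geometrically on both sides of its maximum. Its dyadic sum is therefore bounded by a multiple of its supremum. This proves the first claim. If $p\lambda\le1$, then $b\le a$, and the second claim follows.

Let $p\lambda>1$, and write $\rho=Nh\in[h,1]$. Then $b_2(h)=\max_\rho\min(T_1,T_2,T_3)$, where
$$T_1=h^{s-d}\rho^{1/p-\lambda},\qquad T_2=\delta h^{\beta-d}\rho^{1/p},\qquad T_3=m^{-1/2}h^{-d-1/4}\rho^{1/p-1/4},$$
and $T_3$ is omitted if $m=0$. The first term decreases in $\rho$ and the others increase. Hence $b_2(h)$ is the minimum of $T_1|_{\rho=h}$, $T_2|_{\rho=1}$, $T_3|_{\rho=1}$, and the values at the crossings $T_1=T_2$ and $T_1=T_3$ in $(0,\infty)$. These are monomials in $h$. Up to positive factors, their exponents are
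$$\nu+2+\tfrac1p,\quad \beta-d,\quad -d-\tfrac14,\quad (s-d)-(p\lambda-1)(d-\beta),\quad (4-p)(s-d)-(p\lambda-1)(4d+1).$$

The same computation applies to $b_1$, with $(\delta,\beta)$ replaced by $(n^{-1/2},-1/2)$ and without $T_3$. Its break points are $h=n^{-1/(2k+5)}$ and $h=n^{-1/(2s+1)}$, so
$$\sup b_1=\max\{n^{-\gamma_0},n^{-(s-d)/(2s+1)}\}.$$
No exponent vanishes at noncritical parameters, which proves the second claim.

Finally, $a(h),b(h)\le h^{\min(s,k+2)-d}$ and $\varepsilon\ge n^{-1/2}$. Thus only $O(\ln n)$ levels matter in any case. ∎

## 3. Linear Estimator

We first remove $g_0$. Keep each $Y_i$ independently with probability $g_1/g_0(Y_i)$. Given their number, the retained values are i.i.d. with density
$$u=fe^\eta\Big/\int fe^\eta .$$
If fewer than $\max\{3,ng_1/(2g_2)\}$ values remain, both of our estimators are set to zero. This cannot violate honesty, and it adds $O(e^{-cn})$ to the risk. We may therefore assume that a sample of size $\sim n$ from $u$ is available.

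If $m\le2$, we replace $m$ by $0$, which changes $\sigma$ by a bounded factor. Each nonempty sample is divided into three parts of comparable size.

Hölder spaces are algebras, and $|\ln\int fe^\eta|\le\delta$. So for every density $f\le L$,
$$u\lesssim1,\qquad f=u(1+\zeta),\qquad\|\zeta\|_{(\beta)}\lesssim\delta.\tag{8}$$
If $f\in\mathcal F$, then $\beta\le s$ also gives
$$\|u\|_{(\beta)}\lesssim1,\qquad\|u-f\|_{(\beta)}\lesssim\delta.\tag{9}$$

**Lemma 5.** *Let $\hat y^{[r]}_{jz}$, $r\le K$, be the empirical version of $y^{[r]}_{jz}$, based on $n'$ observations from a density $y\lesssim1$.*

*(i) If $q=2$ or $n'h_j\gtrsim1$, then $E|\hat y^{[r]}_{jz}-y^{[r]}_{jz}|^q\lesssim(n'h_j)^{-q/2}$.*

*(ii) The covariance matrix of $(\hat y_{jz})_z$ has operator norm $\lesssim(n'h_j)^{-1}$.*

*Proof.* Each summand is $O(h_j^{-1})$ and has variance $O(h_j^{-1})$. Rosenthal's inequality bounds the moment in (i) by a multiple of $(n'h_j)^{1-q}+(n'h_j)^{-q/2}$. Part (ii) follows from
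$$\int y\Big(\sum_zc_z\psi_{jz}\Big)^2\lesssim h_j^{-1}\sum_zc_z^2.\qquad ∎$$

The linear estimator uses the first part of each sample. If $\sigma(h_j,1)>h_j^s$, put $\hat c_{jz}=0$. Otherwise put $\hat c_{jz}=\hat u_{jz}$ when $\delta h_j^\beta\le(mh_j)^{-1/2}$, and $\hat c_{jz}=\hat f_{jz}$ when not. Define
$$\hat f_{\rm lin}=\sum_{j,z}\hat c_{jz}\tilde\psi_{jz},\qquad \|y\|_*=\sum_jh_j^{-d}\Big(h_j\sum_z|y_{jz}|^q\Big)^{1/q}.$$

**Theorem 6.** *Assume (3). Uniformly over $f\in\mathcal F$ and $\|\eta\|_{(\beta)}\le\delta$,*
$$E\|\hat f^{(d)}_{\rm lin}-f^{(d)}\|_p\lesssim E\|\hat f_{\rm lin}-f\|_*\lesssim\sum_ja(h_j).$$

*Proof.* For the first inequality, differentiate the expansion level by level. The supports at each level have bounded overlap and lie in a fixed interval, and $p\le q$.

For the second, (7) and (9) give $|f_{jz}|\lesssim h_j^s$ and $|u_{jz}-f_{jz}|\lesssim\delta h_j^\beta$. At every retained level $nh_j\ge1$. Lemma 5 therefore yields
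$$(E|\hat c_{jz}-f_{jz}|^q)^{1/q}\lesssim\min\{h_j^s,\sigma(h_j,1)\}.$$
Only $O(2^j)$ indices contribute at level $j$. ∎

## 4. Lower Bounds and Optimality

Fix three piecewise polynomial functions of class $C^K$:

- a density $f_0$ supported in $[0,1]$ and equal to a positive constant on $[1/4,3/4]$;
- a function $\Psi$ supported in $[-2,2]$, with $\int\Psi=0$ and $\Psi^{(k)}=1$ on $[-1,1]$;
- a function $Z$ supported in $[-3,3]$, with $\int Z=0$ and $Z^{(k)}(y)=y^2$ on $[-2,2]$.

The last two are obtained by cutting off a polynomial and correcting the integral outside the inner interval. Set $L_0=\|f_0\|_{(s)}+1$.

For $0<h\le1$ and an integer $1\le N\le1/h$, put
$$x_i=\frac14+\frac{2i-1}{4N},\qquad \Psi_i(x)=\Psi\Big(\frac{12(x-x_i)}h\Big),\qquad 1\le i\le N.$$
The $\Psi_i$ have disjoint supports in $[1/4,3/4]$. Below, $c$ denotes a sufficiently small positive constant.

**Lemma 7.** *Let $f_*\in\mathcal F$, $\|f_*-f_0\|_\infty\le c$, and $0<t\le c$. Then*
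$$f_\theta=f_*+t\sum_i\theta_i\Psi_i,\qquad\theta\in\{-1,0,1\}^N,$$
*are densities bounded by $L$, with the following properties.*

*(i) If $t\le c\delta h^\beta$, there are $\eta_\theta$ satisfying (2) for which the law of $Y_1$ does not depend on $\theta$.*

*(ii) Changing one coordinate of $\theta$ changes the law of $X_1$ by $O(t^2h)$ in $\chi^2$ divergence. The same holds for $Y_1$ when $\eta=0$.*

*Proof.* All the $f_\theta$ integrate to one and are uniformly close to $f_0$. They are bounded away from zero on $[1/4,3/4]$ and equal $f_*$ elsewhere.

(i) Take $\eta_\theta=\ln(f_*/f_\theta)$ on $[1/4,3/4]$ and zero elsewhere, so that $e^{\eta_\theta}f_\theta=f_*$. In the variable $(x-x_i)/h$, the $i$th piece of $\eta_\theta$ has $\beta$-Hölder norm $O(t)$, because $\beta\le s$. Hence $\|\eta_\theta\|_{(\beta)}\lesssim th^{-\beta}$.

(ii) The ratio of the two densities is $1+O(t)$ on a set of length $O(h)$ and is $1$ elsewhere. In either model, the divergence is the variance of this ratio divided by its squared mean. ∎

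**Theorem 8.** *For every $1\le p<\infty$, one has $\mathcal R\gtrsim\varepsilon$ and $\mathcal R^*\gtrsim\varepsilon^*$.*

*Proof.* (i) *The ordinary risk.* Take $f_*=f_0$, $N=\lfloor1/h\rfloor$, and $\theta\in\{-1,1\}^N$. Use either
$$t=c\min\{h^s,(nh)^{-1/2}\}\ \text{ with }\eta=0,\qquad\text{or}\qquad t=c\min\{h^s,\delta h^\beta,(mh)^{-1/2}\}\ \text{ with }\eta=\eta_\theta .$$
Then $f_\theta\in\mathcal F$. By Lemma 7 and $m\le n$, neighbouring joint laws have bounded $\chi^2$ divergence. Assouad's lemma [22, Theorem 2.12] says that in this case every estimator of $\theta$ has maximal expected Hamming error $\gtrsim N$.

Estimate $\theta_i$ by minimum $L^1$ distance on $\operatorname{supp}\Psi_i$. Each error costs $\gtrsim th^{1-d}$ in $L^1[0,1]$, so the risk is $\gtrsim th^{-d}$. Taking the supremum over $h$ gives $\mathcal R\gtrsim\varepsilon$.

If $s\le k+2$, then $B\le A$ and $n^{-\gamma_0}\le\varepsilon$, and the proof is complete. Assume from now on that $s>k+2$.

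(ii) *Removable bumps.* Let $0<t\le ch^s(Nh)^{-\lambda}$, and put
$$\rho=Nh,\qquad c_0=\frac1{4\|\Psi^{(k)}\|_\infty},\qquad \tau=\frac{t}{c_0\rho^{k+2}}\le\frac c{c_0}N^{-s}.$$
For small $c$, the density
$$f_*(x)=f_0(x)+\tau\sum_{i=1}^N(Z-c_0\rho^2\Psi)\big(12N(x-x_i)\big)$$
satisfies the hypotheses of Lemma 7, and every $f_\theta$ belongs to $\mathcal D$. For $y=12N(x-x_i)\in[-2,2]$,
$$f_\theta^{(k)}(x)=\tau(12N)^k\big\{y^2-c_0\rho^2\Psi^{(k)}(y)+\theta_ic_0\rho^2\Psi^{(k)}(y/\rho)\big\}.$$
The bracket is at least $y^2/2$ for $\rho\le|y|\le2$, and it equals $y^2-(1-\theta_i)c_0\rho^2$ for $|y|\le\rho$. Thus, with $M=S(f_*^{(k)})$,
$$S(f_\theta^{(k)})=M-2\,\#\{i:\theta_i=1\}.\tag{10}$$

(iii) *The cost of omitting them.* We claim that every $v\in W^{\nu,1}_{\rm loc}$ satisfies
$$S(v^{(\nu)})\le M-N\quad\Longrightarrow\quad\|v-f_*^{(d)}\|_p\gtrsim th^{-d}(Nh)^{1/p}.\tag{11}$$
Each of the $M+1$ sign runs of $f_*^{(k)}$ contains an interval of length $\sim h$ on which $|f_*^{(k)}|\gtrsim th^{-k}$. For the dips, take $|y|\le\rho\sqrt{c_0/2}$. Every other run contains a side of $\{1\le|y|\le2\}$, a rescaled sign interval of $Z^{(k)}$ in $\{2\le|y|\le3\}$, or a sign interval of $f_0^{(k)}$. These suffice, because $h\le1/N$ and $th^{-k}\le\tau N^k\le1$.

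Place a rescaled copy $\phi\ge0$ of a fixed smooth bump in each of these $M+1$ intervals. Deleting one term of a sign sequence removes at most two alternations. So if $S(v^{(\nu)})\le M-N$, then for at least $N/2$ of the bumps, $\int v^{(\nu)}\phi$ fails to have the strict sign of $\int f_*^{(k)}\phi$. For each such bump,
$$\Big|\int(v-f_*^{(d)})\phi^{(\nu)}\Big|\gtrsim th^{1-k}.$$
By Hölder's inequality, the $L^p$ error on its support is $\gtrsim th^{1/p-d}$. Summing the $p$th powers proves (11).

(iv) *The term $B$.* Take
$$t=c\min\{h^s(Nh)^{-\lambda},\ \delta h^\beta,\ (mh)^{-1/2}N^{-1/4}\}.$$
Let $P_*$ be the joint law under $(f_*,0)$. Let $\bar P$ be the average of the laws under $(f_\theta,\eta_\theta)$, with $\theta$ uniform on $\{-1,1\}^N$. The biased sample has the same law in all these models. With $v_i=t^2\int\Psi_i^2/f_*\lesssim t^2h$, we get
$$E_*\Big(\frac{d\bar P}{dP_*}\Big)^2=E_{\theta,\theta'}\Big(1+\sum_i\theta_i\theta_i'v_i\Big)^m\le\prod_i\cosh(mv_i)\le e^{Cm^2Nt^4h^2}\lesssim1 .$$
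Let $\hat w$ be honest, and let $\Omega=\{S(\hat w^{(\nu)})\le M-N\}$. By (10), $\bar P(\Omega)\ge(1-\alpha)/2$. The Cauchy–Schwarz inequality then gives $P_*(\Omega)\gtrsim1$. By (11), the risk at $f_*$ is $\gtrsim th^{-d}(Nh)^{1/p}$. Rounding $N$ down in (5) costs only a constant, so $\mathcal R^*\gtrsim B$.

(v) *The term $n^{-\gamma_0}$.* Take $N=1$, $h=n^{-1/(2k+5)}$, and $t=ch^{k+2}$. Let $\bar P$ be the law for $\theta=1$ and $\eta=0$. By Lemma 7(ii),
$$E_*(d\bar P/dP_*)^2\le(1+Ct^2h)^{2n}\lesssim1.$$
The argument of (iv) gives $\mathcal R^*\gtrsim th^{1/p-d}\sim n^{-\gamma_0}$. ∎

**Corollary 9.** *Under (3), $\mathcal R\sim\varepsilon$ if $\beta\ne d$, and $\varepsilon\lesssim\mathcal R\lesssim\varepsilon\ln n$ if $\beta=d$.*

## 5. Nonlinear Estimator

Nothing bounds the derivatives of a density in $\mathcal D$, so we cannot enclose $f^{(d)}$ in a small confidence ball. We construct instead a ball that contains a substitute for $f^{(d)}$ with no additional bumps. Let $\mathcal V$ be the set of functions in $W^{\nu,\infty}(\mathbb R)$ supported in $[-1,2]$.

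A *mesh* is a partition of $[-1,2]$ into consecutive dyadic intervals $I_0,\dots,I_T$ of length at most one, in which adjacent lengths differ by a factor of at most two. Put $D_i=I_{i-1}\cup I_i$. A polynomial $Q$ is *simple* on an interval $D$ if $\deg Q<K$ and $S(Q^{(\nu)};D)\le1$.

Let $M_r$ be the cardinal B-spline of order $r$, a probability density on $[0,r]$. Take an integer $j_0$ with $2^{j_0}\ge K+d$. For a dyadic interval $I$, put $\ell=2^{-j_0}|I|$ and $M_{r,z}=\ell^{-1}M_r(\cdot/\ell-z)$, and define
$$[y]_I=\max\Big\{\Big|\int yM_{d+1,z}\Big|:\ z\in\mathbb Z,\ \operatorname{supp}M_{d+1,z}\subset I\Big\}.$$
This seminorm has three properties. The last two follow from $M_{r+1}'=M_r-M_r(\cdot-1)$.

(a) It is at most $\|y\|_{L^\infty(I)}$. It is a norm on polynomials of degree less than $K$, since $\int QM_{d+1,z}$ is a polynomial in $z$ of the same degree as $Q$.

(b) Let $0\le r\le\nu$ and $y\in C^r$. Every subinterval of $I$ of length $(k+2)\ell$ supports some $M_{d+1+r,z}$, and
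$$\Big|\int y^{(r)}M_{d+1+r,z}\Big|\le(2/\ell)^r[y]_I .$$
In particular, $|y^{(r)}|$ obeys this bound at some point of the subinterval.

(c) For $y\in C^d$, the number $[y^{(d)}]_I$ depends only on the integrals of $y$ over dyadic intervals of length $\ell$.

The first lemma builds the substitute, with an error controlled by these finitely many averages. It uses no bound on $w$.

**Lemma 10.** *One can fix $j_0$, depending only on $k$ and $K$, so that the following holds. Take a mesh, polynomials $Q_i$ simple on $D_i$ for $1\le i\le T$, and $w\in C^\nu(\mathbb R)$ supported in $[0,1]$ with $S(w^{(\nu)})<\infty$. Put*
$$\Delta_i=\max\{[w-Q_i]_{I_{i-1}},[w-Q_i]_{I_i}\},\qquad \Delta_0=\Delta_{T+1}=0.$$
*Then there are points $x_i\in I_i$ and a function $v\in\mathcal V$, vanishing outside $[x_0,x_T]$, such that $S(v^{(\nu)})\le S(w^{(\nu)})$ and*
$$|v-Q_i|\lesssim\Delta_{i-1}+\Delta_i+\Delta_{i+1}\quad\text{on }W_i=[x_{i-1},x_i].\tag{12}$$

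*Proof.* Write $U=w^{(\nu)}$, $Q_0=Q_{T+1}=0$, $F_i=Q_i^{(\nu)}$, and $\Phi_i=|I_i|^\nu\|F_i\|_{L^\infty(D_i)}$. Put $\tau=2(k+2)2^{-j_0}$, and require $\tau\le1/(30K)$. Constants $C$ depend only on $k$ and $K$, while $C'$ may also depend on $j_0$.

The *jet* of $y$ at a point is its list of derivatives of orders less than $\nu$. At $x_i$ we measure it by
$$|y|_i=\max_{r<\nu}|I_i|^r|y^{(r)}(x_i)|.$$
For $\nu=0$ the jets are empty and $|y|_i=0$.

(i) *Nodes.* If $U$ has more than $2K$ sign changes in the middle third of $I_i$, choose $x_i$ there with at least $K$ of them on each side.

Otherwise $U,F_i,F_{i+1}$ have together at most $4K$ sign changes in that third. So it contains an interval $E_i$ of length $2\tau|I_i|$ on which none of them changes sign. Take its midpoint as $x_i$, and call this node *calm*. In both cases $|W_i|$ lies between $|I_i|/3$ and $3|I_i|$.

By (a), and because $w=0$ on $I_0$ and $I_T$,
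$$|Q_i-Q_{i+1}|_i\le C'(\Delta_i+\Delta_{i+1}),\qquad0\le i\le T.\tag{13}$$
At a calm node, for $l\in\{i,i+1\}\cap[1,T]$, we also have
$$|w-Q_l|_i\le C'\Delta_l+C\tau\Phi_l.\tag{14}$$
To see this, let $\nu\ge1$ and $y=w-Q_l$. On $E_i$, one of $\pm y^{(\nu)}$ is bounded below by $-\|F_l\|_{L^\infty(D_l)}$. By (b), each outer quarter of $E_i$ contains a point where $|y^{(\nu-1)}|\le(2/\ell)^{\nu-1}\Delta_l$. Hence, on the middle half of $E_i$,
$$|y^{(\nu-1)}|\le(2/\ell)^{\nu-1}\Delta_l+2\tau|I_i|\,\|F_l\|_{L^\infty(D_l)}.$$
Each lower derivative obeys the bound in (b) somewhere in that half. Successive integration proves (14).

(ii) *Jets.* Let $\Theta$ be a large constant, to be chosen after $j_0$. Call $W_i$ *oscillating* if $S(U;W_i)\ge K$. Otherwise both its endpoints are calm, and we call it *strong* if $\Phi_i>\Theta\Delta_i$ and *weak* if not.

We prescribe a jet $\pi_i$ at each node. At $x_0$ and $x_T$ it is zero, which is also the jet of $w$. At an endpoint of a weak interval it is the jet of $w$. At every other node it is the jet of whichever of $Q_i,Q_{i+1}$ has the smaller $\Delta$. For $l\in\{i,i+1\}\cap[1,T]$,
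$$|\pi_i-Q_l|_i\le C'\Delta_l+C\tau\Phi_l,\tag{15}$$
$$|\pi_i-Q_l|_i\le C'(1+\Theta)(\Delta_i+\Delta_{i+1}).\tag{16}$$
Indeed, at an endpoint of a weak interval, (15) is (14). To get (16) there, apply (14) to that weak interval and then use (13). At the other nodes, (13) bounds the left side by $2C'\Delta_l$.

(iii) *Filling the intervals.* On each $W_i$ we construct $v$ with the prescribed jets, with (12), and with $v^{(\nu)}\preceq U$. The pieces then join to a function in $\mathcal V$, and Lemma 2(ii) finishes the proof. Rescale $W_i$ to $[0,1]$. The supremum norm $\|F_i\|$ on this interval is then comparable to $\Phi_i$, within factors $C$.

*Oscillating intervals.* Let $v=Q_i+H$, where $H$ is the Hermite polynomial of degree less than $2\nu$ that corrects both jets. Inequality (16) gives (12). Since $S(v^{(\nu)};W_i)<K$, Lemma 2(i) applies.

*Strong intervals.* We seek $v=Q_i+H$ with
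$$H^{(\nu)}=F_i^2\,G/\|F_i\|^2,$$
where $G$ is a polynomial of degree less than $\nu$. The left jet fixes the integration constants. The right jet prescribes the first $\nu$ moments of $H^{(\nu)}$. The matrix of this linear system is
$$\Big(\int_0^1x^{r+r'}F_i^2/\|F_i\|^2\Big)_{r,r'<\nu}.$$
It is uniformly positive definite, by compactness of the unit sphere of polynomials of degree less than $K$. Thus $\|G\|$ and $\|H\|$ are at most $C$ times the jet discrepancy. Now (16) gives (12), and (15) gives
$$\|G\|\le(C'/\Theta+C\tau)\|F_i\|.$$
Choose first $j_0$ and then $\Theta$ so that this factor is at most $1/2$. Then $v^{(\nu)}=F_i(1+F_iG/\|F_i\|^2)$ has the sign of $F_i$.

Let $e_1$ and $e_2$ be the signs of $F_i$ on $E_{i-1}\cap W_i$ and $E_i\cap W_i$. Each of these two intervals supports a B-spline from (b) with $r=\nu$. Against it, $F_i$ has mean of modulus at least $\|F_i\|/C'$, by equivalence of norms on polynomials. The mean of $U-F_i$ has modulus at most $C'\Delta_i$. After enlarging $\Theta$, it follows that $U$ displays $(e_1,e_2)$ on $W_i$. Since $F_i$ changes sign at most once, $v^{(\nu)}\preceq U$.

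*Weak intervals.* If $\nu=0$, take $v=0$. Let $\nu\ge1$. Subtract from $w$, $Q_i$, and $v$ a Taylor polynomial of $Q_i$ of degree $\nu-1$. This leaves their $\nu$th derivatives unchanged. Now $Q_i$ is $O(\Delta_i)$ in $C^\nu$, and by (14) both end jets of $w$ are $O(\Delta_i)$.

If $S(U;W_i)\ge\nu$, let $v$ be the Hermite interpolant of these jets. Then $v=O(\Delta_i)$ and $S(v^{(\nu)};W_i)<\nu$, so Lemma 2(i) applies.

If $r=S(U;W_i)<\nu$, let $v=w$. We must show that $w=O(\Delta_i)$. Choose distinct points $z_1,\dots,z_r\in(0,1)$ so that $\omega(t)=\pm\prod_l(t-z_l)$ satisfies $\omega U\ge0$. Integration by parts gives
$$\int_0^1GU=O(\Delta_i\|G\|)$$
for all polynomials $G$ of degree less than $\nu$. In particular, $\int_0^1|\omega U|=O(\Delta_i)$.

The kernel $\kappa_x(t)=(x-t)_+^{\nu-1}/(\nu-1)!$ has weak derivatives bounded by one up to order $\nu-1$. Newton interpolation at $z_1,\dots,z_r$ therefore gives $\kappa_x=G_x+\omega H_x$, where $\deg G_x<r$, $\|G_x\|\le C$, and $|H_x|\le1$. By Taylor's formula,
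$$w(x)=O(\Delta_i)+\int_0^1G_xU+\int_0^1H_x\,\omega U=O(\Delta_i).\qquad ∎$$

Next we show that a smooth function is close to a simple polynomial except at a few places. Write $3I$ and $5I$ for the concentric dilates of $I$.

**Lemma 11.** *Let $F\in\mathcal F$, $h=h_j$, and $1\le N\le1/h$. For all but $O(N)$ dyadic intervals $I\subset[-1,2]$ of length $h$, there is a polynomial $Q$, simple on $5I$, with*
$$\|F^{(d)}-Q\|_{L^\infty(5I)}\lesssim h^{s-d}(Nh)^{-\lambda}.$$
*There are no exceptions if $N=1$.*

*Proof.* Polynomials of degree at most $\nu+1$ are simple. A Taylor polynomial of this kind suffices if $s\le k+2$ or $N=1$.

Otherwise, cut $[-3,4]$ into $O(N)$ intervals of length at most $1/N$. On each, $F^{(k+2)}$ is within $C_1N^{-\lambda}$ of a polynomial $G$ of degree less than $K$. Mark the endpoints and the isolated solutions of $|G|=2C_1N^{-\lambda}$. Between consecutive marks, either $|F^{(k+2)}|\le3C_1N^{-\lambda}$ throughout, or $F^{(k+2)}$ has no zero. In the second case $F^{(k+1)}$ has at most one zero, which we also mark. There are $O(N)$ marks, so it suffices to treat intervals $5I$ that contain none.

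In the first case, the Taylor polynomial of $F^{(d)}$ of degree $\nu+1$ has error $\lesssim h^{\nu+2}N^{-\lambda}=h^{s-d}(Nh)^{-\lambda}$.

In the second case, $F^{(k+1)}$ has constant sign. Take the Taylor polynomial of $F^{(d)}$ of degree $\lceil s-d\rceil-1$ at the centre $x_I$. Its derivative of order $\nu+1$ is within $O(h^{s-k-1})$ of $F^{(k+1)}$. Adding $\pm Ch^{s-k-1}(x-x_I)^{\nu+1}$ makes its $\nu$th derivative monotone, and the error remains $O(h^{s-d})$. ∎

If $\Sigma\ge1/2$, the zero estimator is honest and has risk $O(\Sigma)$. We therefore assume $\Sigma<1/2$. The next lemma chooses the number $N_j$ of places to be examined at level $j$. Write
$$\omega_j=h_j^{-d}(N_jh_j)^{1/p},\qquad\sigma_j=\sigma(h_j,N_j),\qquad t_j=h_j^s(N_jh_j)^{-\lambda}.$$

**Lemma 12.** *There are integers $0\le j_1\le J$ with $2^J\lesssim n$, and real numbers $N_j\in[1,2^j]$ with $N_{j+1}\sim N_j$, such that*
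$$N_j=2^j\ \ (j\le j_1),\qquad N_j=1\ \ (j\ge J),\qquad \sum_{l=j}^JN_l\lesssim N_j\ \ (j\ge j_1),$$
*and*
$$\sum_{j=0}^{J+j_0}\omega_j\sigma_j+\sum_{j=j_1}^{J+j_0}\omega_jt_j\lesssim\Sigma.\tag{17}$$

*Proof.* In both cases below, $J$ is the first $j\ge j_1$ with $N_j=1$, and $N_j$ is set to $1$ afterwards. Consecutive terms in (17) are comparable, so it suffices to sum over $j\le\max(j_1,J-1)$.

(i) Let $p\lambda\le1$. Since $\beta\le s$, the ratio $\sigma(h_j,1)/h_j^s$ increases with $j$. It is less than one at $j=0$, because $a(1)<1$. Let $j_1$ be the last level at which it is at most one. Then $\omega_j\sigma_j\le a(h_j)$ for $j\le j_1$, and $h_{j_1}^{s-d}\lesssim a(h_{j_1+1})$.

For $j>j_1$, put $N_j=\max\{1,2^{j_1-\Gamma(j-j_1)}\}$ with $\Gamma=p(d+1)+1/(2s)$. For $j_1\le j\le\max(j_1,J-1)$,
$$\omega_jt_j\le h_j^{s-d},\qquad\omega_j\sigma_j\le h_{j_1}^{s-d}\,2^{(j-j_1)(d+1/2-\Gamma/p)}.$$
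Both bounds decay geometrically, which gives (17). Finally, $2^{j_1(2s+1)}\le n$ and $J\le j_1(2s+1)+1$.

(ii) Let $p\lambda>1$. Put
$$c_j=a(h_j)+b(h_j),\qquad G_j=2\sum_l2^{-|j-l|}c_l .$$
Then $G_j>c_j$, $G_{j+1}/G_j\in[1/2,2]$, and $\sum_jG_j\le6\Sigma$. The numbers $y_j=h_j^{s-d}/G_j$ start above one. Their consecutive ratios lie in $[2^{-(s-d)-1},2^{-(s-d)+1}]$. Let $j_1$ be the last level with $y_j\ge1$, and put
$$N_j=\max\big\{1,\ 2^j\min(1,y_j)^{1/(\lambda-1/p)}\big\}.$$
Since $s-d-1>\lambda$, these numbers decrease geometrically after level $j_1+1$ until they reach one.

For $j\le\max(j_1,J-1)$ we have $\omega_jt_j\ge G_j$. Equality holds if $j>j_1$, and the two sides are comparable if $j=j_1$. On the other hand, the definition of $b$ gives
$$\omega_j\min(t_j,\sigma_j)\le c_j<G_j.$$
Hence $\sigma_j<t_j\le1$ and $\omega_j\sigma_j\le c_j$. The first inequality gives $nh_j\ge1$, and so $2^J\lesssim n$. The second completes (17). ∎

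We now choose a pilot $\tilde f$ from a countable $\|\cdot\|_*$-dense subset of $\mathcal F$, minimizing $\|\tilde f-\hat f_{\rm lin}\|_*$ up to $1/n$. By Theorem 6,
$$E\|\tilde f-f\|_*\lesssim\Sigma\qquad(f\in\mathcal F).\tag{18}$$

**Lemma 13.** *There are index sets $\mathcal Z_j$, $0\le j\le J+j_0$, depending on the data only through $\tilde f$, with $\#\mathcal Z_j\lesssim N_j$ and the following property. Write*
$$\|y\|_{[j]}=\Big(N_j^{-1}\sum_{z\in\mathcal Z_j}|y_{jz}|^q\Big)^{1/q},\qquad U_j=\|f-\tilde f\|_{[j]}.$$
*For every $f\in\mathcal D$ with $S(f^{(k)})<\infty$, some $v\in\mathcal V$ satisfies*
$$S(v^{(\nu)})\le S(f^{(k)}),\qquad\|v-\tilde f^{(d)}\|_p\lesssim\Sigma+\sum_{j\le J+j_0}\omega_jU_j .$$

*Proof.* (i) *The mesh.* Call a dyadic interval of level $j$ in $[-1,2]$ *bad* if $j<j_1$, or if $j_1\le j<J$ and it is exceptional in Lemma 11 for $F=\tilde f$ and $N=N_j$. Start with the three unit intervals. Bisect $I$ whenever $3I$ contains a bad interval of length at most $|I|$.

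If $I$ is bisected, then every longer dyadic interval $I'$ touching it satisfies $3I'\supset3I$, and is bisected too. The final intervals therefore form a mesh. They are not bad, and their levels lie in $[j_1,J]$. By Lemmas 11 and 12, only $O(N_j)$ intervals of level $j$ occur during the construction.

Let $Q_i$ be the polynomial given by Lemma 11 on $5I_i\supset D_i$. By (17),
$$\Big(\sum_i|I_i|\,\|\tilde f^{(d)}-Q_i\|_{L^\infty(D_i)}^p\Big)^{1/p}\lesssim\sum_{j=j_1}^J\omega_jt_j\lesssim\Sigma.\tag{19}$$

(ii) *The coefficients.* Let $\mathcal Z_j$ consist of those $z$ for which $\operatorname{supp}\tilde\psi_{jz}$ meets a mesh interval of length at most $2^{j_0-j}$. Such mesh intervals lie inside the intervals of level $(j-j_0)_+$ that occur in the construction. Hence $\#\mathcal Z_j\lesssim N_j$.

Put $e=f-\tilde f$, and let $I_i$ have level $l$. By (c) and (a),
$$[e^{(d)}]_{I_i}=[(P_{l+j_0}e)^{(d)}]_{I_i}\lesssim\sum_{j\le l+j_0}h_j^{-d}\max\{|e_{jz}|:\operatorname{supp}\tilde\psi_{jz}\cap I_i\ne\emptyset\}.$$
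A given coefficient $e_{jz}$ appears here for mesh intervals of total length $O(h_j)$. The inequalities of Minkowski and Hölder give
$$\Big(\sum_i|I_i|\,[e^{(d)}]_{I_i}^p\Big)^{1/p}\lesssim\sum_jh_j^{-d}\Big(h_j\sum_{z\in\mathcal Z_j}|e_{jz}|^p\Big)^{1/p}\lesssim\sum_j\omega_jU_j.\tag{20}$$
Apply Lemma 10 to $w=f^{(d)}$, noting that
$$\Delta_i\le[e^{(d)}]_{I_{i-1}}+[e^{(d)}]_{I_i}+\|\tilde f^{(d)}-Q_i\|_{L^\infty(D_i)}.$$
Both $v$ and $\tilde f$ vanish outside $[x_0,x_T]$, so (12), (19), and (20) prove the claim. ∎

It remains to bound $U_j$ from the data. At each level we use whichever sample is more informative.

**Lemma 14.** *Assume (3). For $j\le J+j_0$ there are statistics $\hat V_j\ge0$ and quantities $V_j=V_j(f,\eta,\tilde f)$ such that, for every density $f\le L$ supported in $[0,1]$ and every $\eta$ satisfying (2),*
$$U_j\lesssim V_j,\qquad E\big(|\hat V_j-V_j|\ \big|\ \tilde f\big)\lesssim\sigma_j .$$
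*If $f\in\mathcal F$, then also $V_j\lesssim U_j+\sigma_j$.*

*Proof.* Condition on $\tilde f$.

(i) Suppose $(mh_j)^{-1/2}N_j^{-1/4}<\delta h_j^\beta$. Then $m>0$, so $q=2$. Let $\hat f'_{jz}$ and $\hat f''_{jz}$ be the empirical coefficients from the second and third parts of the direct sample. Put $V_j=U_j$ and
$$\hat V_j=\Big|N_j^{-1}\sum_{z\in\mathcal Z_j}(\hat f'_{jz}-\tilde f_{jz})(\hat f''_{jz}-\tilde f_{jz})\Big|^{1/2}.$$
Let $e$ be the vector $(f_{jz}-\tilde f_{jz})_{z\in\mathcal Z_j}$, and let $\xi',\xi''$ be the two independent centred noise vectors. The sum equals $|e|^2+\langle e,\xi'+\xi''\rangle+\langle\xi',\xi''\rangle$. Therefore
$$N_j^{1/2}|\hat V_j-V_j|\le\frac{|\langle e,\xi'+\xi''\rangle|}{|e|}+|\langle\xi',\xi''\rangle|^{1/2},$$
where the first term is zero if $e=0$. By Lemma 5(ii), the first term has mean $\lesssim(mh_j)^{-1/2}$, and $E\langle\xi',\xi''\rangle^2\lesssim N_j(mh_j)^{-2}$. Thus
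$$E|\hat V_j-V_j|\lesssim(mh_j)^{-1/2}N_j^{-1/4}\le\sigma_j.$$

(ii) Otherwise $\sigma_j=(nh_j)^{-1/2}+\delta h_j^\beta$. Expanding $\zeta$ from (8) at $x_{jz}$ gives
$$|f_{jz}-u_{jz}|=\Big|\int u\zeta\psi_{jz}\Big|\lesssim\delta\sum_{0\le r<\beta}|u^{[r]}_{jz}|+\delta h_j^\beta .$$
This uses no smoothness of $f$ or $u$. Hence $U_j\lesssim V_j$ for
$$V_j=\|u-\tilde f\|_{[j]}+\delta\sum_{0\le r<\beta}\|u^{[r]}\|_{[j]}+\delta h_j^\beta .$$
Define $\hat V_j$ by inserting the empirical coefficients from the second part of the biased sample. Since $nh_j\gtrsim1$, Lemma 5(i) gives $E|\hat V_j-V_j|\lesssim(nh_j)^{-1/2}$. For $f\in\mathcal F$, (7) and (9) give $V_j\lesssim U_j+\delta h_j^\beta$. ∎

With a large constant $C_*$, set
$$\hat r=C_*\Big(\frac\Sigma\alpha+\sum_{j\le J+j_0}\omega_j\hat V_j\Big).$$
The nonlinear estimator is a function with the fewest bumps in the ball of this radius:
$$\hat w_{\rm non}\in\arg\min\big\{S(v^{(\nu)}):\ v\in\mathcal V,\ \|v-\tilde f^{(d)}\|_p<\hat r\big\}.\tag{21}$$
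The ball contains splines, so the minimum is finite. To make the choice measurable, fix a countable $L^p$-dense subset of each set $\{v\in\mathcal V:S(v^{(\nu)})\le M\}$. Take the least $M$ whose subset meets the open ball, and then the first element that lies in the ball.

**Theorem 15.** *Assume (3). The estimator (21), or the zero estimator if $\Sigma\ge1/2$, is honest and satisfies*
$$\sup_{f\in\mathcal F,\ \|\eta\|_{(\beta)}\le\delta}E\|\hat w_{\rm non}-f^{(d)}\|_p\lesssim\Sigma .$$
*Consequently, for noncritical parameters and uniformly in $n,m,\delta$,*
$$\mathcal R^*\sim n^{-\frac{s-d}{2s+1}}+n^{-\gamma_0}+A+B .$$
*For critical parameters, $\varepsilon^*\lesssim\mathcal R^*\lesssim\varepsilon^*\ln n$.*

*Proof.* (i) *Honesty.* Let $f\in\mathcal D$. There is nothing to prove if $S(f^{(k)})=\infty$. By Lemma 14, (17), and Markov's inequality,
$$\sum_j\omega_j|\hat V_j-V_j|\le C\Sigma/\alpha$$
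with probability at least $1-\alpha$. On this event the function $v$ of Lemma 13 lies in the ball in (21), provided $C_*$ is large enough. Therefore
$$S(\hat w_{\rm non}^{(\nu)})\le S(v^{(\nu)})\le S(f^{(k)}).$$

(ii) *Risk.* Let $f\in\mathcal F$. The loss is at most $\hat r+C\|\tilde f-f\|_*$. By Lemma 14 and (17),
$$E\hat r\lesssim\Sigma+E\sum_j\omega_jU_j .$$
For $j\le j_1$ we have $N_j=2^j$, so these levels contribute at most $\|\tilde f-f\|_*$. For $j>j_1$ we have $U_j\lesssim h_j^s\le t_j$ by (7), since $f$ and $\tilde f$ both lie in $\mathcal F$. Now (17) and (18) give the risk bound.

The remaining assertions follow from Lemma 4 and Theorem 8. ∎

**Corollary 16** (unknown bias). *Let $\delta=1$, $1\le m\le n$, $1\le p\le2$, and $s>k+2$. Put*
$$\bar\beta=\max(\beta,k+2),\qquad\kappa=\frac{\bar\beta-k-2}{s-k-2},\qquad\gamma(\beta)=\frac{\bar\beta-d+(1-\kappa)/p}{2\bar\beta+1-\kappa/2}.$$
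*For noncritical parameters,*
$$\mathcal R\sim m^{-\frac{s-d}{2s+1}},\qquad\mathcal R^*\sim m^{-\frac{s-d}{2s+1}}+m^{-\gamma(\beta)}+n^{-\gamma_0}.$$
*For critical parameters, the same holds up to a factor $\ln n$.*

*Proof.* Since $h^s\le h^\beta$, we have $A=m^{-(s-d)/(2s+1)}$. The logarithm of the expression in (5) is concave and piecewise affine in $(\ln h,\ln N)$, and it tends to $-\infty$ as $h\to0$. Its maximum is therefore attained at a vertex. Vertices on $N=1/h$ contribute at most $A$.

If $\beta\le k+2$, the entry $h^\beta$ is redundant. The only other vertex is $N=1$, $h=m^{-1/(2k+5)}$, with value $m^{-\gamma_0}=m^{-\gamma(\beta)}$.

If $\beta>k+2$, all three entries agree at $N=h^{-\kappa}$, $h^{2\beta+1-\kappa/2}=1/m$, where the value is $m^{-\gamma(\beta)}$. The remaining vertex is $N=1$, $h=m^{-1/(2\beta+1)}$. Along the edge joining these two vertices, the value is proportional to
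$$N^{\frac1p-\frac{\beta-d+1/p}{4\beta+2}}.$$
This increases with $N$ because $p\le2$, so the vertex with $N=1$ is dominated. ∎

**Corollary 17** (approximately known bias, no direct sample). *Let $m=0$, $0\le\beta<d$, and $1\le p<\infty$. For noncritical parameters,*
$$\mathcal R\sim n^{-\frac{s-d}{2s+1}}+\delta^{\frac{s-d}{s-\beta}},\qquad \mathcal R^*\sim\mathcal R+n^{-\gamma_0}+\delta^{\frac{k+2-d+1/p}{k+2-\beta}}.$$
*For critical parameters, the same holds up to a factor $\ln n$.*

*Proof.* The supremum in (4) is attained at $h^{s-\beta}=\delta$. If $s>k+2$, the only vertex of (5) off the line $N=1/h$ is $N=1$, $h^{k+2-\beta}=\delta$, which gives the last term. If $s\le k+2$, both $B$ and that term are at most $A$. ∎

**Remark 18.** Apply Theorem 15 with $\delta=0$ and $g_0=1$ to a direct sample of size $m$ alone. Its honest exponent is $\min\{(s-d)/(2s+1),\gamma_0\}$. Suppose that $\gamma_0$ is strictly the smaller one, so that honesty costs a power of $m$.

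In Corollary 16, $\gamma(\beta)=\gamma_0$ for $\beta\le k+2$, and the biased sample does not change the exponent. On $[k+2,s]$, the function $\gamma$ is a ratio of affine functions, and
$$\gamma(s)=\frac{s-d}{2s+1/2}>\frac{s-d}{2s+1}>\gamma(k+2).$$
So $\gamma$ is strictly increasing there. A large biased sample thus improves the honest exponent exactly when $\beta>k+2$, and it restores the ordinary exponent before $\beta$ reaches $s$.

**Remark 19.** The count $S(\hat w_{\rm non}^{(\nu)})$ is a lower confidence bound for $S(f^{(k)})$. It gives level-$\alpha$ tests of $S(f^{(k)})\le M$ simultaneously for all $M$. Suppose that $f\in\mathcal F$ and that $f^{(d)}$ is at $L^p$ distance at least $x\Sigma$ from $\{v:S(v^{(\nu)})\le M\}$. By Markov's inequality, the power is then at least $1-C/x$.

Conversely, for $s>k+2$ the proof of Theorem 8 gives a value of $M$ and an alternative at distance $\gtrsim n^{-\gamma_0}+B$ against which every level-$\alpha$ test has power bounded away from one.

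**Remark 20.** For $\delta=0$, Corollary 9 gives the rate of [5] over Hölder balls; our $s$ is their $s+d$. The estimator (21) uses $s,L,\beta,\delta$, and we make no claim about its computational cost. Honesty concerns the number of bumps, not their positions. We have not determined the honest rate for $p>2$ with a direct sample, for $\beta>s$, or for general Besov balls.
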